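\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\Ih}{\hat{I}}

\begin{document}

\title{Memoryless Data Modification Attacks:\\
A Short Proof of the Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider communication over disjoint noisy routes, some of which are held by adversaries. Each adversary passes the transmitted symbols through a memoryless channel of its choice, fixed over the block and subject to a limit on the expected distortion. Mirmohseni and Papadimitratos gave the capacity of this model for finite alphabets, deterministic codes and average error probability. We give a short, self-contained proof of their theorem. The difficulty is to find one codebook that withstands a continuum of attacks. We bound the probability of confusing two messages by a single sum that does not involve the attack, and we bound the mean of this sum by using one counting inequality twice. No packing lemma, estimate of the size of a type class, or discretization of the attacks is needed. The same argument gives the capacity when the transmitter knows where the adversaries are.
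\end{abstract}

\section{Introduction}
A Transmitter (Tx) that reaches its Receiver (Rx) over several routes must cope with noise on all of them and with deliberate modification on some. The adversaries know the code, and they choose their routes and their attack after it is fixed. At what rate can data still be delivered? Mirmohseni and Papadimitratos \cite{MP14} answered this question for \emph{memoryless} adversaries with a distortion limit. (Distortion-limited attacks had been studied earlier in information hiding \cite{MO03}.) Their proof uses joint typicality and a union bound over types. It bounds the error averaged over a random codebook, and it does not spell out the passage to one codebook that is good against all attacks.

That passage is the main step in the coding theorem for compound channels \cite{BBT59,Wol60}, and it is usually made in one of two ways. The first replaces the family of channels by a finite net, finds a code for the net, and transfers the error bound to nearby channels \cite{BBT59,FL98}. The recent treatment by Elkayam and Feder \cite{EF26} derandomizes in this way. The second uses constant-composition codes and the packing lemma of Csisz\'ar and K\"orner, which controls the overlap of shells for every pair of conditional types \cite[Chapter~10]{CK11}, \cite{Csi98,Hay09}. Shorter arguments are available if the channel is known \cite{LF12}, or if Tx and Rx share randomness \cite{LF09,WMT26}. Neither holds here. \emph{Can the deterministic theorem be proved with a single average over codebooks, as for a known channel?}

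In this paper, we show that it can. We replace the unknown law of the received word by its \emph{envelope}, the largest likelihood that any memoryless channel gives to that word. The envelope has polynomial total mass, so the replacement costs no rate. It turns the probability of confusion into a number that depends on the codebook alone, and we select a codebook for which this number is small. The same mass bound, with input and output exchanged, shows that such a codebook exists. What remains is the weak law of large numbers.

The ingredients are known. The decoder is Goppa's maximum mutual information rule \cite{Gop75}. The mass bound is Shtarkov's \cite{Sht87}, and its reversed use is the moment form of \cite[Lemma~1]{LF09}. Envelopes are used to build decoding metrics in \cite{EF26}. Domination of all memoryless channels by one kernel, up to a polynomial factor, appears in \cite{Hay09,AR13}. The closest proof is that of \cite{CK11,Csi98}, which also selects the codebook by a channel-independent criterion. Our contribution is to replace its packing lemma, and the type estimates needed to prove and apply that lemma, by one weighted sum over an i.i.d.\ codebook.

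We prove the main theorem of \cite{MP14}, its Theorem~1, in full. We also prove its Theorem~2, in which Tx knows the placement of the adversaries. Both concern memoryless adversaries and finite alphabets. We do not treat the bounds for ``foreseer'' adversaries or the Gaussian example of \cite{MP14}.

\section{Channel Model}

\textbf{Notation}: Logarithms are binary, $\|\cdot\|$ is the $\ell_1$ norm, and $w_H$ is the Hamming weight. A \emph{channel} is a stochastic matrix. For a distribution $P$ and a channel $W$, we write $P^n$ and $W^n$ for their memoryless extensions and $I(P,W)$ for the mutual information. Words of length $n$ are set in bold. The type (empirical distribution) of $\xb$ is $\pi_{\xb}$, the joint type of $(\xb,\yb)$ is $\pi_{\xb,\yb}$, and $\Ih(\xb;\yb)$ is the mutual information of $\pi_{\xb,\yb}$. We use the conventions $0\cdot\infty=0$ and $\inf\emptyset=\infty$, and a supremum of error probabilities over the empty set is $0$.

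\textbf{Channel model}: The model is that of \cite{MP14}. There are $n_r$ routes and three finite alphabets $\Xc,\Xc_a,\Yc$. On route $j$, the transmitted symbol $x\in\Xc$ is changed to some $x_a\in\Xc_a$, which then crosses a memoryless channel $p_j(y|x_a)$ to Rx. The noise is independent across routes. One use of all the routes has input alphabet $\Ac=\Xc^{n_r}$ and output alphabet $\Bc=\Yc^{n_r}$. The \emph{placement} of the adversaries is a vector in
\[
\Sc=\{\sv\in\{0,1\}^{n_r}: w_H(\sv)\le n_a\},
\]
fixed over the block. We are given a distortion measure $d:\Xc\times\Xc_a\to[0,\infty]$ and finite limits $D_j\ge0$. The expected distortion per symbol on route $j$ must not exceed $s_jD_j$.

\textbf{Memoryless active adversary}: An \emph{attack} is a tuple $q=(q_1,\ldots,q_{n_r})$ of channels from $\Xc$ to $\Xc_a$, where $q_j$ acts independently on each symbol of route $j$. Route $j$ then becomes the channel
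\[
W_{q,j}(y|x)=\sum_{x_a}q_j(x_a|x)\,p_j(y|x_a),
\]
and the routes together form the product channel $W_q$ from $\Ac$ to $\Bc$. For a distribution $P$ on $\Ac$ with marginals $P_j$, let $\Qc_{\sv}(P)$ be the set of attacks such that
\begin{equation}\label{eq:dist}
\sum_{x,x_a}P_j(x)\,q_j(x_a|x)\,d(x,x_a)\le s_jD_j\qquad\text{for all }j.
\end{equation}

\begin{defi}
A code of length $n$ and rate $R\ge0$ consists of $K=\lceil 2^{nR}\rceil$ words $\xb[1],\ldots,\xb[K]\in\Ac^n$ and a decoder $\Bc^n\to\{1,\ldots,K\}$. The message $M$ is uniform, and $P_e^{(n)}$ is the probability that it is decoded wrongly. The \emph{composition} of the codebook is $\bar P=\frac1K\sum_m\pi_{\xb[m]}$. If Tx has Channel State Information (CSI), i.e., knows $\sv$, there is one codebook for each $\sv$ and a single decoder, and $\bar P$ refers to the codebook in use.
\end{defi}

The expected distortion per symbol on route $j$ is the left side of \eqref{eq:dist} with $P=\bar P$. Hence the attacks \emph{admissible} for $\sv$ are exactly those in $\Qc_{\sv}(\bar P)$.

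\begin{defi}
A rate $R$ is achievable if there are codes of rate $R$ for which the supremum of $P_e^{(n)}$, over all placements and all admissible attacks, tends to $0$ as $n\to\infty$. The capacity is the supremum of the achievable rates.
\end{defi}

\section{Main Results}
For a placement $\sv$ and a distribution $P$ on $\Ac$, put
\[
F_{\sv}(P)=\inf_{q\in\Qc_{\sv}(P)}\;\sum_{j=1}^{n_r}I(P_j,W_{q,j}).
\]
We begin with the case in which neither end knows the placement.

\begin{theorem}[{\cite[Theorem~1]{MP14}}]\label{thm:nC}
For finite alphabets and memoryless adversaries, the capacity with no CSI at Tx or Rx is
\[
\Cc^{\text{nC}}=\sup_{P}\;\min_{\sv\in\Sc}\;F_{\sv}(P).
\]
\end{theorem}

\begin{IEEEproof}[Proof outline]
Rx chooses the codeword of largest empirical mutual information with the received word. Fix $r$ slightly above the rate, and let $L(\yb|\xb)=\max_W W^n(\yb|\xb)$ be the envelope. Under any attack, the probability that a wrong codeword scores above $r$ when $m$ is sent is at most
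\[
2^{-nr}\sum_{m'\ne m}\sum_{\yb}L(\yb|\xb[m])\,2^{n\Ih(\xb[m'];\yb)}.
\]
The attack does not appear in this expression, and its mean over an i.i.d.\ codebook is at most $K2^{-nr}$ times a polynomial in $n$. The true codeword scores above $r$ by the law of large numbers. The converse is Fano's inequality. The complete proof is in the Appendix.
\end{IEEEproof}

\begin{remark}
The set of admissible attacks depends on the code through $\bar P$. A coding theorem for a fixed family of channels therefore needs an additional continuity argument before it applies. In our proof, one passage to a subsequence handles both this dependence and the uniformity over attacks.
\end{remark}

If Tx knows the placement, it can adapt the input distribution to it.

\begin{theorem}[{\cite[Theorem~2]{MP14}}]\label{thm:TC}
For finite alphabets and memoryless adversaries, the capacity with CSI at Tx only is
\[
\Cc^{\text{TC}}=\min_{\sv\in\Sc}\;\sup_{P}\;F_{\sv}(P).
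\]
\end{theorem}

\section{Examples}
We illustrate the formulas with the two binary attacks of \cite{MP14}. In both, the uniform input maximizes every $F_{\sv}$, so the two capacities coincide.

\textbf{Replacement attacks}: All alphabets are $\{0,1\}$, $d$ is the Hamming distortion, and the noise on route $j$ flips each bit with probability $N_j$. Let $h$ be the binary entropy function, and let $N*\delta=N(1-\delta)+\delta(1-N)$.

\begin{corollary}
If all $D_j\le\frac12$, then
$\Cc^{\text{nC}}=\Cc^{\text{TC}}=\min_{\sv\in\Sc}\sum_j[1-h(N_j*s_jD_j)]$.
\end{corollary}

\begin{IEEEproof}
Flipping each bit with probability $s_jD_j$ is admissible for every $P$, and it limits route $j$ to $1-h(N_j*s_jD_j)$. Now let $P$ be uniform. An admissible attack flips a bit on route $j$ with some overall probability $\delta\le s_jD_j$, so
$I(X;Y)\ge1-H(X\oplus Y)=1-h(N_j*\delta)$. The last expression is nonincreasing for $\delta\in[0,\frac12]$.
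\end{IEEEproof}

\textbf{Erasing attacks}: Here $\Xc=\{0,1\}$ and $\Xc_a=\Yc=\{0,1,e\}$. Keeping, erasing and flipping a bit cost $0$, $1$ and $\infty$, respectively. The noise on route $j$ erases each surviving bit with probability $N_j$.

\begin{corollary}
If all $D_j\le1$, then
$\Cc^{\text{nC}}=\Cc^{\text{TC}}=\min_{\sv\in\Sc}\sum_j(1-s_jD_j)(1-N_j)$.
\end{corollary}

\begin{IEEEproof}
Erasing each bit with probability $s_jD_j$ gives the upper bound. For uniform $P$, an admissible attack never flips a bit. Hence $I(X;Y)\ge\Pr(Y\ne e)\ge(1-s_jD_j)(1-N_j)$ on route $j$.
\end{IEEEproof}

\textbf{Comparison}: Table~\ref{tbl} lists what the known approaches use to obtain one deterministic code for a continuum of channels. Our proof keeps from the method of types only the number of types. Since it needs no uniform exponential estimate for the true codeword, a variance bound suffices there. The earlier approaches also yield error exponents, which we do not claim.

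\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Ingredients of the achievability proofs.}\label{tbl}
\centering
\begin{tabular}{|p{2.9cm}|p{5.5cm}|p{6.3cm}|}
\hline
Approach & Choice of the codebook & Further tools\\
\hline
Finite net \cite{BBT59,FL98,EF26} & Good simultaneously for a finite test family of channels & Construction of the net; mixture or merged decoder; uniform error bounds; change of measure to nearby channels\\
\hline
Packing lemma \cite{CK11,Csi98} & Satisfies an inequality for each pair of conditional types & Constant-composition codes; upper and lower bounds on sizes of type classes and shells; exponential bounds on shell probabilities\\
\hline
This paper & One cost is at most its mean & Number of types; variance of a binomial\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}
\bibitem{MP14} M.~Mirmohseni and P.~Papadimitratos, ``Active adversaries from an information-theoretic perspective: Data modification attacks,'' arXiv:1404.6331, 2014.
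\bibitem{MO03} P.~Moulin and J.~A. O'Sullivan, ``Information-theoretic analysis of information hiding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, pp.~563--593, 2003.
\bibitem{BBT59} D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacity of a class of channels,'' \emph{Ann. Math. Statist.}, vol.~30, pp.~1229--1241, 1959.
\bibitem{Wol60} J.~Wolfowitz, ``Simultaneous channels,'' \emph{Arch. Rational Mech. Anal.}, vol.~4, pp.~371--386, 1960.
\bibitem{FL98} M.~Feder and A.~Lapidoth, ``Universal decoding for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, pp.~1726--1745, 1998.
\bibitem{EF26} N.~Elkayam and M.~Feder, ``Universal decoding via the pairwise error probability,'' arXiv:2609.27887, 2026.
\bibitem{CK11} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.
\bibitem{Csi98} I.~Csisz\'ar, ``The method of types,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, pp.~2505--2523, 1998.
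\bibitem{Hay09} M.~Hayashi, ``Universal coding for classical-quantum channel,'' arXiv:0805.4092, 2008.
\bibitem{LF12} Y.~Lomnitz and M.~Feder, ``A simpler derivation of the coding theorem,'' arXiv:1205.1389, 2012.
\bibitem{LF09} Y.~Lomnitz and M.~Feder, ``Communication over individual channels,'' arXiv:0901.1473, 2009.
\bibitem{WMT26} K.~Watanabe, T.~Matsuura, and R.~Takagi, ``All you need is the universal correlation detector: A unified approach to universalize communication protocols over quantum channels,'' arXiv:2609.29954, 2026.
\bibitem{Gop75} V.~D. Goppa, ``Nonprobabilistic mutual information without memory,'' \emph{Probl. Control Inf. Theory}, vol.~4, pp.~97--102, 1975.
\bibitem{Sht87} Y.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, pp.~175--186, 1987.
\bibitem{AR13} R.~Arnon-Friedman and R.~Renner, ``de Finetti reductions for correlations,'' arXiv:1308.0312, 2013.
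\bibitem{CT06} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}

\appendix

We use only these standard facts \cite[Chapter~2]{CT06}. Relative entropy is nonnegative, and entropy is subadditive. Mutual information is continuous in the joint distribution and concave in the input distribution. Fano's inequality states that $I(M;\Yb)\ge(1-P_e)\log K-1$ if a uniform message with $K$ values is decoded from $\Yb$ with error probability $P_e$.

Let $\kappa=(n+1)^{|\Ac||\Bc|}$, and let $L(\yb|\xb)=\max_W W^n(\yb|\xb)$, the maximum being over all channels from $\Ac$ to $\Bc$.

\begin{lemma}\label{lem}
Let $P$ be any distribution on $\Ac$. Then
\begin{align}
\sum_{\yb\in\Bc^n}L(\yb|\xb)&\le\kappa\qquad\text{for every }\xb\in\Ac^n,\label{eq:fwd}\\
\sum_{\xb\in\Ac^n}P^n(\xb)\,2^{n\Ih(\xb;\yb)}&\le\kappa\qquad\text{for every }\yb\in\Bc^n.\label{eq:bwd}
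\end{align}
\end{lemma}

\begin{IEEEproof}
The likelihood $W^n(\yb|\xb)$ depends on $(\xb,\yb)$ only through the joint type, and there are at most $\kappa$ joint types. Choose a maximizing $W$ for each. Then $L$ is at most the sum of the corresponding $W^n$, each of which sums to $1$ over $\yb$. This proves \eqref{eq:fwd}.

For \eqref{eq:bwd}, let $V$ be a channel from $\Bc$ to $\Ac$ that agrees with the conditional distribution under $\pi_{\xb,\yb}$. By the definition of $\Ih$, we have $2^{n\Ih(\xb;\yb)}=V^n(\xb|\yb)/\pi_{\xb}^n(\xb)$. Also $P^n(\xb)\le\pi_{\xb}^n(\xb)$, because $D(\pi_{\xb}\|P)\ge0$. So the summand in \eqref{eq:bwd} is at most $\max_V V^n(\xb|\yb)$, and \eqref{eq:fwd} applies with $\Ac$ and $\Bc$ exchanged.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:nC}]

\textit{Achievability:} Fix $P$ and numbers $0\le R<r<\min_{\sv}F_{\sv}(P)$. Since $F_{\sv}(P)$ depends only on the marginals of $P$, we may take $P$ to be their product. Then $I(P,W_q)=\sum_jI(P_j,W_{q,j})$ for every attack $q$. Rx outputs the first $m$ that maximizes $\Ih(\xb[m];\yb)$.

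\emph{Step 1: the codebook.} Define the cost of message $m$ as
\begin{equation}\label{eq:cost}
c_m=\|\pi_{\xb[m]}-P\|+2^{-nr}\sum_{m'\ne m}\sum_{\yb}L(\yb|\xb[m])\,2^{n\Ih(\xb[m'];\yb)}.
\end{equation}
Draw the $K$ words independently from $P^n$. Each entry $\pi_{\xb[m]}(\alpha)$ has mean $P(\alpha)$ and variance at most $1/n$. In the second term, average over $\xb[m']$ using \eqref{eq:bwd}, and then sum over $\yb$ using \eqref{eq:fwd}. This gives
\[
E[c_m]\le\epsilon_n:=|\Ac|\,n^{-1/2}+K\kappa^2\,2^{-nr}\longrightarrow0.
\]
For each $n$, fix a codebook with $\frac1K\sum_m c_m\le\epsilon_n$. Its composition $\bar P^{(n)}$ satisfies $\|\bar P^{(n)}-P\|\le\epsilon_n$.

\emph{Step 2: wrong codewords.} If $m$ is sent and decoded wrongly, then either $\Ih(\xb[m];\yb)\le r$, or $\Ih(\xb[m'];\yb)>r$ for some $m'\ne m$. In the latter case, $2^{-nr}\sum_{m'\ne m}2^{n\Ih(\xb[m'];\yb)}\ge1$. Since $W_q^n\le L$, the latter case has probability at most $c_m$. Hence, for \emph{every} attack,
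\begin{equation}\label{eq:err}
P_e^{(n)}\le\epsilon_n+\Pr\{\Ih(\Xb;\Yb)\le r\},
\end{equation}
where $\Xb=\xb[M]$ and $\Yb$ are the sent and received words.

\emph{Step 3: the true codeword.} Suppose that $P_e^{(n)}\ge\eta>0$ for infinitely many $n$, under some placements and admissible attacks $q^{(n)}$. Pass to a subsequence on which the placement is a constant $\sv$ and $q^{(n)}$ converges to an attack $q$. The left side of \eqref{eq:dist} is lower semicontinuous in $(P,q)$, also when $d$ takes the value $\infty$. As $\bar P^{(n)}\to P$, we get $q\in\Qc_{\sv}(P)$, and so
\[
I(P,W_q)\ge F_{\sv}(P)>r.
\]
Fix $\alpha\in\Ac$ and $\beta\in\Bc$. Given $M=m$, the count $n\pi_{\Xb,\Yb}(\alpha,\beta)$ is binomial with $n\pi_{\xb[m]}(\alpha)$ trials and success probability $W_{q^{(n)}}(\beta|\alpha)$. Its variance is at most $n$, so
\[
E\bigl|\pi_{\Xb,\Yb}(\alpha,\beta)-P(\alpha)W_q(\beta|\alpha)\bigr|
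\le n^{-1/2}+\epsilon_n+\bigl|W_{q^{(n)}}(\beta|\alpha)-W_q(\beta|\alpha)\bigr|\longrightarrow0.
\]
By continuity of mutual information, $\Ih(\Xb;\Yb)\to I(P,W_q)>r$ in probability. Then \eqref{eq:err} gives $P_e^{(n)}\to0$ along the subsequence, a contradiction. Thus $R$ is achievable.

\textit{Converse:} Take a code of rate $R$ and composition $\bar P$ whose error probability is at most $\eta_n$ for all placements and admissible attacks. Let $X_{ij},Y_{ij}$ be the input and output at time $i$ on route $j$. For every $\sv$ and every $q\in\Qc_{\sv}(\bar P)$,
\[
(1-\eta_n)nR-1\le I(M;\Yb)
\overset{(a)}{\le}\sum_{i,j}I(X_{ij};Y_{ij})
\overset{(b)}{\le}n\sum_jI(\bar P_j,W_{q,j}).
\]
The first inequality is Fano's. Step (a) uses $H(\Yb)\le\sum_{i,j}H(Y_{ij})$ and $H(\Yb|M)=\sum_{i,j}H(Y_{ij}|X_{ij})$. Step (b) is concavity, since $\bar P_j$ is the average over $i$ of the distributions of $X_{ij}$. Taking the infimum over $q$ gives
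\begin{equation}\label{eq:conv}
(1-\eta_n)R-\frac1n\le F_{\sv}(\bar P)\qquad\text{for every }\sv\in\Sc.
\end{equation}
The left side is therefore at most $\sup_P\min_{\sv}F_{\sv}(P)$. If $R$ is achievable, we may let $n\to\infty$ with $\eta_n\to0$, which completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:TC}]

\textit{Achievability:} Let $0\le R<r<\min_{\sv}\sup_PF_{\sv}(P)$. For each $\sv$, choose a product distribution $P^{\sv}$ with $F_{\sv}(P^{\sv})>r$. Draw $|\Sc|K$ independent words, with $\xb[\sv,m]$ distributed according to $(P^{\sv})^n$. Tx sends $\xb[\sv,M]$. Rx maximizes $\Ih$ over all pairs $(\sv,m)$ and outputs the second component.

Define $c_{\sv,m}$ by \eqref{eq:cost}, with $P^{\sv}$ in place of $P$ and with the sum running over all pairs other than $(\sv,m)$. Since \eqref{eq:bwd} holds for every input distribution,
\[
E\Bigl[\frac1K\sum_{\sv,m}c_{\sv,m}\Bigr]\le\epsilon_n':=|\Sc|\bigl(|\Ac|\,n^{-1/2}+|\Sc|K\kappa^2\,2^{-nr}\bigr)\longrightarrow0.
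\]
Fix words for which the sum on the left is at most $\epsilon'_n$. Then $\frac1K\sum_mc_{\sv,m}\le\epsilon_n'$ for every $\sv$. Steps 2 and 3 now apply to the codebook of the actual placement $\sv$, with $P^{\sv}$ and $\epsilon_n'$ in place of $P$ and $\epsilon_n$.

\textit{Converse:} For each $\sv$, inequality \eqref{eq:conv} holds with $\bar P$ the composition of the codebook used for $\sv$. Hence every achievable rate is at most $\sup_PF_{\sv}(P)$ for every $\sv$.
\end{IEEEproof}

\end{document}
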